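# Limits of acceleration by relaxation in block-iterative projection methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much relaxation parameters can accelerate block-iterative projection methods for consistent linear systems. With one block, or with two projection blocks, suitable parameters reduce the number of cycles from order $\kappa$ to order $\sqrt\kappa$, where $\kappa$ is the condition number of the normal equations. We prove that no such gain is possible in the worst case when the number of blocks is sufficiently large in terms of $\kappa$. This holds for every order of the blocks and for all real relaxation parameters, provided that they are chosen independently of the right-hand side and the starting point. For parameters in $[0,2]$, three projection blocks already exclude acceleration, even with adaptive choices and string averaging. In that range we determine the optimal worst-case rate to first order. For fixed $p\ge3$ projection blocks it is $2\mu/(p-2)$ per step, as the smallest positive eigenvalue $\mu$ of the normal equations tends to zero. A perturbation-resilient randomized method approaches this rate in root mean square.

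**Keywords:** block-iterative algorithms; relaxation parameters; Kaczmarz's method; successive overrelaxation; perturbation resilience; lower bounds

## 1. Introduction

Block-iterative projection methods are attractive in image reconstruction because they keep a single image in memory and use one part of the data at a time. Their speed depends on the order of the blocks and on the relaxation parameters. Nikazad, Davidi and Herman [10] proved perturbation resilience for a wide range of these parameters, and used that range to speed up superiorized reconstruction by more than an order of magnitude. The present paper concerns how much further this kind of acceleration can go.

Let $Ax=b$ be a consistent system, partitioned into blocks $A_tx=b^t$, $1\le t\le p$, and let the $M_t$ be symmetric positive definite matrices.

**Algorithm 1** (block iteration with variable relaxation). Given $x^0$, block indices $t_j$ and real numbers $\lambda_j$, compute

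$$x^j=x^{j-1}+\lambda_jA_{t_j}^TM_{t_j}\big(b^{t_j}-A_{t_j}x^{j-1}\big),\qquad j=1,2,\dots \tag{1}$$

We call (1) a *step*, and count $p$ steps as the work of one *cycle*. Let $x^*$ be the solution nearest to $x^0$. The error $e^j=x^j-x^*$ lies in the range of $A^T$ and satisfies

$$e^j=(I-\lambda_jH_{t_j})e^{j-1},\qquad H_t=A_t^TM_tA_t. \tag{2}$$

The *condition number* $\kappa$ is the ratio of the largest eigenvalue of $H=\sum_tH_t$ to its smallest positive eigenvalue $\mu$. We speak of *projection blocks* when every $H_t$ is an orthogonal projector. This is the case for $M_t=(A_tA_t^T)^{-1}$, and in particular for Kaczmarz's method (ART), in which each block is one row. The range of parameters in [10] then consists of the compact subintervals of $(0,2)$.

For projection blocks, independent uniform choices of $t_j$ with $\lambda_j=1$ halve the root mean square error in $O(\kappa)$ cycles, by the argument of [14]. In two cases relaxation alone gives $O(\sqrt\kappa)$. For $p=1$ one uses Chebyshev parameters. For two projection blocks one uses Young's optimal overrelaxation [16, 7]. Chebyshev acceleration also applies to symmetric cycles if extra vectors are stored [3]. Recent work on gradient descent has renewed interest in acceleration by step sizes alone [2]. Our question is whether the indices and parameters of Algorithm 1 can be chosen to give such an acceleration in general.

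The closest earlier result known to us is due to Oswald [11]. He determined the worst case of successive overrelaxation (SOR) with a fixed order and the best constant parameter, using Toeplitz examples. Sharp bounds for the classical cyclic method appear in [15, 17], and its spectral properties are studied in [9]. Such results leave room for nonstationary strategies. Indeed, for $p=1$ the best constant parameter gives order $\kappa$, while variable parameters give order $\sqrt\kappa$.

We obtain two answers.

- With sufficiently many blocks, no sequence of indices and real parameters accelerates the method in the worst case (Theorems 1 and 2). Negative and arbitrarily large parameters are allowed, and the intermediate iterates need not satisfy any bound.
- With parameters in $[0,2]$, acceleration is already impossible for three projection blocks, even if the choices use knowledge of the solution. Here we find the sharp first-order constant and a method that approaches it (Theorems 5 and 6).

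Several ideas come from elsewhere. Lemma 3 starts from local Fourier analysis [4], and Lemma 4 is a standard type of application of Ramsey's theorem. Theorem 5 uses a bottleneck, as do the conductance bounds for lifted Markov chains [6]. The example in Theorem 6 is a finite version of the tree representations of Pytlik and Szwarc [13], which realize Haagerup's positive definite functions [8]. Algorithm 2 is a non-backtracking walk on the block indices; compare [1].

Section 2 treats arbitrary real parameters and Section 3 treats parameters in $[0,2]$. Section 4 summarizes the results and their limitations. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute in Section 2 and depend only on $p$ and $\lambda$ in Section 3.

## 2. Block iterations with arbitrary relaxation parameters

A *schedule* is a finite sequence $(t_j,\lambda_j)_{j=1}^N$ with $\lambda_j\in\mathbb R$. Its error operator is

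$$W=(I-\lambda_NH_{t_N})\cdots(I-\lambda_1H_{t_1}).$$

We write $\|W\|$ for the norm of $W$ on the range of $A^T$. This is the largest value of $\|e^N\|/\|e^0\|$ over all starting points. In all our examples $M_t=I$ and $b=0$.

**Theorem 1**—Let $\kappa\ge100$, let $k$ be a positive integer, and put $r=1-55/\kappa$. There is a $p_0(\kappa,k)$ such that (i) and (ii) hold for all $p\ge p_0$.

(i) There is a matrix with $p$ blocks, each having orthonormal rows, and with condition number at most $\kappa$, such that $\|W\|\ge r^k$ for every schedule of at most $kp$ steps.

(ii) For every schedule of at most $kp$ steps there is a matrix with $p$ linearly independent unit rows, one in each block, such that $\|W\|\ge r^k$. Its condition number is at most $\kappa$, and each row has at most four nonzero entries.

(iii) For schedules consisting of $k$ forward or backward cycles, with one real parameter per cycle, (ii) holds as soon as $p\ge C\kappa(k+\log\kappa)$. In this case the matrix does not depend on the schedule.

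Since $r^k\ge1-55k/\kappa$, halving the error requires the work of at least $\kappa/110$ cycles when $p$ is large. In (i) the schedule may be designed with full knowledge of $A$. Kaczmarz's method is SOR applied to $AA^T$, with the error measured in the energy norm. Thus (ii) and (iii) also apply to nonstationary SOR for positive definite matrices.

The proof gives no useful bound on $p_0$. If the blocks need not be projections, a different argument shows that quadratically many blocks suffice.

**Theorem 2**—Let $1\le k\le\kappa/40$ and $p\ge Ck^2$. Consider a schedule of $k$ cycles, each using every block exactly once, with arbitrary orders and arbitrary real parameters. There is a system with $\|H_t\|=1$ for all $t$, and with the spectrum of $H$ in $[1/\kappa,1]$, for which $\|W\|>1/2$.

To prepare for Theorem 1, put $\delta^2=9/(\kappa-1)$ and $\nu=1/(3+\delta^2)$. Note that $0<\delta<1/3$. Let $B_n$ be the matrix of the equations

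$$\sqrt\nu\,(x_t+x_{t+1}+x_{t+2}+\delta x'_t)=0,\qquad 1\le t\le n, \tag{3}$$

in the unknowns $x_1,\dots,x_{n+2},x'_1,\dots,x'_n$. Its Gram matrix is

$$G=B_nB_n^T=I+L+L^T,\qquad (Ly)_t=\nu(2y_{t-1}+y_{t-2}).$$

We use the same letters for the corresponding convolution operators on $\mathbb Z$. With $\sigma(\theta)=(1+2\cos\theta)^2$, their symbols are

$$\ell(\theta)=\nu(2e^{i\theta}+e^{2i\theta}),\qquad g(\theta)=\nu(\delta^2+\sigma(\theta)).$$

Hence the spectrum of $G$ lies in $[\nu\delta^2,\nu(9+\delta^2)]$. This interval contains $1$, and the ratio of its endpoints is $\kappa$.

Write the error as $e=B_n^Ty$, so that $\|e\|^2=\langle Gy,y\rangle$. A step with row $t$ replaces $y_t$ by $y_t-\lambda(Gy)_t$. A forward cycle with parameters $\lambda_t=\tan\varphi_t$ therefore takes $y$ to the unique $y'$ satisfying

$$\cos\varphi_t\,(y'-y)_t+\sin\varphi_t\,\big(Gy+L(y'-y)\big)_t=0,\qquad 1\le t\le n. \tag{4}$$

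For a backward cycle, $L$ is replaced by $L^T$. Equation (4) remains meaningful at $\varphi_t=\pm\pi/2$, which will let us handle unbounded parameters.

**Lemma 3**—Let $d\ge1$. For $1\le j\le d$, let $\varphi_j\in[-\pi/2,\pi/2]$ and $L_j\in\{L,L^T\}$. There are real sequences $y^0,\dots,y^d$ on $\mathbb Z$, supported in a common interval of length at most $C\kappa(d+\log\kappa)$, such that

$$(\cos\varphi_j\,I+\sin\varphi_j\,L_j)(y^j-y^{j-1})+\sin\varphi_j\,Gy^{j-1}=0,\qquad 1\le j\le d, \tag{5}$$

and

$$Q(y):=\langle Gy^d,y^d\rangle-r^{2d}\langle Gy^0,y^0\rangle>0. \tag{6}$$

**Proof:** Put $D_j=\cos\varphi_j\,I+\sin\varphi_j\,L_j$ and $F_j=D_j-\sin\varphi_j\,G$. Then (5) reads $D_jy^j=F_jy^{j-1}$. These operators are convolutions and hence commute. So, for any finitely supported $w$, the sequences

$$y^j=F_1\cdots F_jD_{j+1}\cdots D_d\,w$$

solve (5). Let $w$ have Fourier transform $(1-\sigma/9)^R$, where $R$ is a positive integer. Then all the $y^j$ are real and supported in $[-2R-2d,\,2R+2d]$. Denoting symbols by hats, Parseval's identity gives

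$$2\pi Q(y)=\int_{-\pi}^{\pi}\Big(\prod_j|\hat F_j|^2-r^{2d}\prod_j|\hat D_j|^2\Big)(1-\sigma/9)^{2R}\,g\,d\theta. \tag{7}$$

Suppose first that $\sigma(\theta)\le\delta^2$. Then $-2/3\le\cos\theta\le-1/3$, and so

$$|\operatorname{Im}\ell|=2\nu|\sin\theta|(1+\cos\theta)\ge\tfrac25\nu,\qquad \nu\delta^2\le g\le2\nu\delta^2.$$

It follows that $|\hat D_j|\ge\frac25\nu|\sin\varphi_j|$, and therefore

$$|\hat F_j|\ge|\hat D_j|-|\sin\varphi_j|\,g\ge(1-5\delta^2)|\hat D_j|.$$

Since $|\ell|\le1$, we also have $|\hat D_j|\ge\cos\varphi_j-|\sin\varphi_j|$. The two lower bounds on $|\hat D_j|$ together give $|\hat D_j|\ge c$. Moreover $0.45\le r\le1-6\delta^2$. The first factor in (7) is therefore at least $c^d\delta^2$ wherever $\sigma\le\delta^2$.

The set where $\sigma\le\delta^2/2$ has measure at least $c\delta$. On the set where $\sigma>\delta^2$ we use $|\hat D_j|\le2$ and $g\le3$. This yields

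$$2\pi Q(y)\ge c^d\delta^5(1-\delta^2/18)^{2R}-C^d(1-\delta^2/9)^{2R}.$$

The right-hand side is positive for some $R\le C\kappa(d+\log\kappa)$. ∎

**Lemma 4**—Given $k$ and $n$, the following holds for all sufficiently large $p$. For every schedule of at most $kp$ steps there are distinct blocks $s_1,\dots,s_n$ such that, after the steps of all other blocks are deleted, the schedule splits into $d$ consecutive pieces, with $0\le d\le k$. Each piece visits $s_1,\dots,s_n$ in this order or in the reverse order, making one or more consecutive steps with each block.

**Proof:** We may assume that $n>k$. At least $p/(k+1)$ blocks are used at most $k$ times. Hence at least $p/(k+1)^2$ blocks are used the same number $m\le k$ of times. If $m=0$ we are done.

Otherwise, color each pair $s<t$ of these blocks by the way in which their $2m$ steps interleave. There are at most $4^k$ colors. By Ramsey's theorem, if $p$ is large there are $n$ blocks all of whose pairs have the same color. We consider only these blocks. Let $\tau_{s,i}$ be the time of the $i$th use of $s$. For each $i$, the map $s\mapsto\tau_{s,i}$ is monotone.

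Fix $i<m$ and suppose that this map is increasing; the decreasing case is symmetric. Since all pairs have the same color, there are two possibilities.

- For all $s<t$ we have $\tau_{t,i}<\tau_{s,i+1}$. Then every $i$th use precedes every $(i+1)$st use.
- For all $s<t$ we have $\tau_{s,i}<\tau_{s,i+1}<\tau_{t,i}<\tau_{t,i+1}$. We then call $i$ and $i+1$ *linked*. Their directions of monotonicity agree.

Let $i,\dots,j$ be a maximal chain of linked indices, say with increasing direction. If $j>i$, then for $u_0<\dots<u_{j-i}$ we have

$$\tau_{u_0,j}<\tau_{u_1,j-1}<\dots<\tau_{u_{j-i},i}.$$

Thus $\tau_{s,j}<\tau_{t,i}$ for one pair $s<t$, and hence for all pairs. For $j=i$ this inequality is just monotonicity. So each maximal chain forms a piece of the required kind. By the first possibility above, different pieces do not overlap in time. ∎

**Proof. (Theorem 1):** For (iii), take $A=B_p$ and translate the sequences of Lemma 3 so that they are supported in $[1,p]$. They then satisfy the finite equations (4), and (6) gives $\|W\|>r^k$.

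For (i), take one copy of $B_n$, with its own unknowns, for every $n\le p$ and every ordered $n$-tuple $(s_1,\dots,s_n)$ of distinct block indices. Assign row $i$ of that copy to block $s_i$. Let $A$ be the direct sum of all these copies. Each block has orthonormal rows, and the condition number is at most $\kappa$.

Suppose that, for infinitely many $p$, some schedule of at most $kp$ steps has $\|W\|<r^k$. The same bound then holds on every summand. Consecutive steps with one projector $P$ combine into a single step, because

$$(I-\lambda P)(I-\lambda'P)=I-(\lambda+\lambda'-\lambda\lambda')P.$$

By Lemma 4 there are tuples, with lengths tending to infinity, on whose summands the schedules act as $d\le k$ forward or backward cycles. We have $d\ge1$, since otherwise $W$ is the identity on the summand.

Each block in such a tuple has a vector of $d$ angles $\arctan\lambda$, which lies in the compact cube $[-\pi/2,\pi/2]^d$. By the pigeonhole principle we can pass to subtuples, still with lengths tending to infinity, for which the diameter of the set of these vectors tends to zero. Along a subsequence, the number $d$ and the directions of the cycles are constant, and all the vectors converge to a single point $(\varphi_1,\dots,\varphi_d)$.

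Apply Lemma 3 to these angles and directions. Fix $n$ so large that $[1,n]$ contains $d+1$ translates of the supporting interval, at mutual distances of at least three. From now on we keep only the first $n$ blocks of each tuple and work on the corresponding copy of $B_n$.

Let $\mathcal S\subset(\mathbb R^n)^{d+1}$ be the space of solutions of (5), now read with $n\times n$ matrices. Each matrix $\cos\varphi_j\,I+\sin\varphi_j\,L_j$ has nullity at most one. Indeed, it is invertible if $\cos\varphi_j\ne0$, and $L$ has rank $n-1$. Hence

$$\dim\mathcal S\le n+d. \tag{8}$$

The $d+1$ translates of the solution in Lemma 3 belong to $\mathcal S$. They are orthogonal with respect to the quadratic form $Q$, because $G$ has bandwidth two. So they span a subspace of dimension $d+1$ on which $Q$ is positive definite.

On the other hand, for each $p$ in our subsequence, the actual trajectories $(y^0,\dots,y^d)$ form an $n$-dimensional subspace $\mathcal S_p$ of $(\mathbb R^n)^{d+1}$. On it $Q\le0$, since $r^k\le r^d$. Passing to a further subsequence, we may assume that orthonormal bases of the $\mathcal S_p$ converge. Their limits span an $n$-dimensional subspace on which $Q\le0$. Taking limits in (4) shows that this subspace lies in $\mathcal S$.

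These two subspaces of $\mathcal S$ meet only at zero, and their dimensions add up to $n+d+1$. This contradicts (8) and proves (i).

For (ii), use (i) to select a summand on which the norm of $W$ is at least $r^k$. Give each block that does not occur in this summand a single equation $x''=0$ in a new unknown. This adds only the eigenvalue $1$ to $H$. ∎

**Proof. (Theorem 2):** It suffices to find positive semidefinite $H_t$ such that the spectrum of $H$ lies in $[1/\kappa,1]$ and $\|W\|>1/2$. We can then take $A_t=H_t^{1/2}$, and add to each block an equation $x''=0$ in a new unknown to obtain $\|H_t\|=1$.

Assume that $\|W\|\le1/2$ for all such $H_t$. We claim that each cycle contains at most $Ck$ parameters that are at least $16$.

Fix a cycle, and let the blocks with such parameters be $s,s_1,\dots,s_m,s'$, in the order of their use. We may assume that $m\ge1$. Let $i_0$ and $j_0$ be the steps of this cycle that use $s$ and $s'$, and put $\omega=\lambda_{i_0}$ and $\omega'=\lambda_{j_0}$.

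Take a space with orthonormal basis $u,f_0,\dots,f_m,v$, and let $\Pi$ be the projector onto the span of the $f_i$. Define

$$\begin{aligned}
H_{s_i}&=\tfrac18(f_i-f_{i-1})(f_i-f_{i-1})^T,\\
H_s&=a\,uu^T+h\Pi+\epsilon\,(uf_0^T+f_0u^T),\\
H_{s'}&=a'\,vv^T+h'\Pi+\epsilon'(vf_m^T+f_mv^T),
\end{aligned}$$

and let all other $H_t$ be zero. If $a,h,a',h'\in[\frac18,\frac15]$ and $|\epsilon|,|\epsilon'|\le\frac1{16}$, then these matrices are positive semidefinite and the spectrum of their sum lies in $[\frac1{16},1]$.

Thus $\langle v,Wu\rangle$ is a polynomial, of degree at most $k$ in each of six variables, that is bounded by $1$ on a fixed real box. Apply Bernstein's bound for the growth of a polynomial off an interval, one variable at a time. It shows that the polynomial is bounded by $C^k$ on the complex polydisc of radius $2$. By Cauchy's estimate, so is its coefficient of $\epsilon\epsilon'$.

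Let $F(a,a')$ be this coefficient at $h=1/\omega$ and $h'=1/\omega'$. Expanding the product $W$ gives

$$F(a,a')=\sum_{\substack{i<j\\ t_i=s,\ t_j=s'}}\lambda_i\lambda_j\,\phi_i(a)\,\psi_j(a')\,\langle f_m,W_{ij}f_0\rangle, \tag{9}$$

where

$$\phi_i(a)=\prod_{l<i,\ t_l=s}(1-\lambda_la),\qquad \psi_j(a')=\prod_{l>j,\ t_l=s'}(1-\lambda_la'),$$

and $W_{ij}$ is the product of the steps strictly between $i$ and $j$, taken at $\epsilon=\epsilon'=0$.

Put $\Phi(a)=(1-\omega a)\phi_{i_0}(a)$ and $\Psi(a')=(1-\omega'a')\psi_{j_0}(a')$. The terms of (9) with $i>i_0$ are divisible by $\Phi$, and those with $j<j_0$ are divisible by $\Psi$. The remaining terms have $i\le i_0<j_0\le j$. They vanish unless $(i,j)=(i_0,j_0)$, because steps $i_0$ and $j_0$ annihilate the range of $\Pi$.

Now integrate over circles about the origin that have radii in $[1,2]$ and avoid the zeros of $\Phi$ and $\Psi$. Each divisible term contributes zero, since after division it is a polynomial in one of the variables. Therefore

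$$\frac1{(2\pi\mathrm i)^2}\oint\!\!\oint\frac{F(a,a')}{\Phi(a)\Psi(a')}\,da\,da'=\langle f_m,W_{i_0j_0}f_0\rangle\ge2^m. \tag{10}$$

The inequality holds because this entry is the product of the numbers $\lambda/8$ over the steps with $s_1,\dots,s_m$ in the cycle.

On the circle $|a|=\varrho$ we have $|1-\lambda a|\ge\big|1-|\lambda|\varrho\big|$. Also $\int_1^2\log\big|1-|\lambda|\varrho\big|\,d\varrho\ge-C$, uniformly in $\lambda$. Since $\Phi$ and $\Psi$ each have at most $k$ factors, the radii can be chosen so that $|\Phi|\ge C^{-k}$ and $|\Psi|\ge C^{-k}$ on the respective circles. Then (10) gives $2^m\le C^k$, which proves the claim.

Consequently, if $p\ge Ck^2$ with $C$ large enough, some block has all its parameters below $16$. In dimension one, take $H_t=1/\kappa$ for this block and zero for the others. Then $W\ge(1-16/\kappa)^k\ge1-16k/\kappa>1/2$, a contradiction. ∎

## 3. Block iterations with parameters in the convergence range

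In this section all blocks are projection blocks, and we write $P_t$ for $H_t$. The parameters lie in $[0,2]$, so that every step is nonexpansive.

Let $\mathcal K_N$ be the convex hull of all points that can be reached from $x^0$ by at most $N$ such steps. It contains the output of every rule for choosing the indices and parameters, including adaptive and random rules. Since the steps are affine, it also contains the results of repeated string averaging [5] with total string depth at most $N$.

We first give a small row-action example.

**Theorem 5**—For every $n=2^d-1$ with $d\ge2$, there are a nonsingular $n\times n$ system and a starting point with the following properties. The rows are unit vectors with at most two nonzero entries, and $n\le\kappa\le9n$. Every sequence of Kaczmarz steps with parameters in $[0,2]$ that uses no row more than $k$ times leaves an error of norm at least $(1-18k/\kappa)\|e^0\|$.

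The best rate for a given number of blocks is approached by the following method.

**Algorithm 2** (non-backtracking block iteration). Fix $\lambda\in(0,2)$ and an index $t_0$. Run Algorithm 1 with $\lambda_j=\lambda$, drawing each $t_j$ uniformly from the $p-1$ indices different from $t_{j-1}$.

**Theorem 6**—Fix $p\ge3$.

(i) Let $0<\mu<\frac12(\sqrt{p-1}-1)^2$, and let $z$ be the larger root of

$$(p-1)z^2-(p-2\mu)z+1=0. \tag{11}$$

For every $N$ there are a system with $p$ projection blocks and $H\succeq\mu I$, and a starting point $x^0\ne x^*$, such that

$$\|x-x^*\|\ge z^N\|x^0-x^*\|\quad\text{for all }x\in\mathcal K_N.$$

Here $z=1-2\mu/(p-2)+O(\mu^2)$ as $\mu\to0$.

(ii) Fix $\lambda\in(0,2)$ and put $\gamma=\lambda/(p-\lambda)$. There is a function $\eta$, depending only on $p$ and $\lambda$, with $\eta(\mu)\to0$ as $\mu\to0$, such that the following holds for all sufficiently small $\mu$. On every consistent system with $p$ projection blocks for which the positive eigenvalues of $H$ are at least $\mu$, Algorithm 2 satisfies

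$$\big(\mathbb E\|e^N\|^2\big)^{1/2}\le8\exp\big(-(\gamma-\eta(\mu))\mu N\big)\|e^0\|\quad\text{for all }N. \tag{12}$$

(iii) On every consistent system with $p$ projection blocks, Algorithm 2 converges almost surely to a solution even if a perturbation $\beta_jv^j$ is added before step $j$. Here $\beta_j\ge0$, $\sum_j\beta_j<\infty$, and the $v^j$ are bounded. The perturbations may depend on the iterates.

As $\lambda\to2$, the number $\gamma$ tends to $2/(p-2)$. Hence the first-order constant in (i) is sharp, and approaching it requires neither averaging nor adaptivity.

The proof of (ii) rests on a formula for the mean error. We put $q=p-1$ and $s=\lambda-1$.

**Lemma 7**—There are polynomials $a_n$ and $b_n$, depending only on $p$ and $\lambda$, such that in Algorithm 2

$$\mathbb E\big[e^{j+n}\mid e^j=e,\ t_j=t\big]=a_n(H)e+b_n(H)P_te. \tag{13}$$

For $0\le h\le p$ they satisfy

$$|a_n(h)|+|b_n(h)|\le Ce^{-cnh},\qquad |a_n(h)-e^{-\gamma nh}|\le\frac C{n+1}. \tag{14}$$

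**Proof:** Start with $a_0=1$ and $b_0=0$, and put $c_n=\lambda a_n+sb_n$. Since $P_u^2=P_u$,

$$\big(a_n(H)+b_n(H)P_u\big)(I-\lambda P_u)=a_n(H)-c_n(H)P_u. \tag{15}$$

Averaging over $u\ne t$ proves (13) by induction, with

$$a_{n+1}=a_n-hc_n/q,\qquad b_{n+1}=c_n/q.$$

The eigenvalues of the $2\times2$ matrix of this recursion are the roots of

$$\chi(\zeta)=q\zeta^2-(q+s-\lambda h)\zeta+s. \tag{16}$$

For $0<h\le p$ we have $\chi(1)=\lambda h>0$, $\chi(-1)\ge(q-1)(1-s)>0$ and $|s/q|<1$. Hence both roots lie in the open unit disc. By compactness, the powers of the matrix decay geometrically, uniformly on each interval $[h_0,p]$ with $h_0>0$.

At $h=0$ the roots $1$ and $s/q$ are distinct, and $a_n(0)=1$ for all $n$. On a small interval $[0,h_0]$, the dominant root is therefore $\zeta(h)=1-\gamma h+O(h^2)$, and for some $\vartheta<1$,

$$a_n(h)=(1+O(h))\zeta(h)^n+O(\vartheta^n),\qquad b_n(h)=O\big(\zeta(h)^n+\vartheta^n\big).$$

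This gives the first estimate in (14). The second follows because $(h+nh^2)e^{-cnh}\le C/(n+1)$. ∎

The polynomial (16) is that of the heavy ball method [12] with momentum $(\lambda-1)/(p-1)$. This explains the special role of two blocks. For $p=2$ the momentum can approach $1$, as acceleration requires. For $p\ge3$ and $\lambda\le2$ it cannot exceed $1/2$.

**Proof. (Theorem 5):** Index the unknowns by the vertices of the complete binary tree with $n$ vertices and root $o$. The equations are $x_o=0$ and, for every edge $uv$, $(x_u-x_v)/\sqrt2=0$. The largest eigenvalue of $H$ is at least $1$, and it is at most $3$ by Gershgorin's theorem. The vector $\mathbf 1$ of all ones shows that $\mu\le1/n$.

For a lower bound on $\mu$, put $\xi_o=x_o$ and $\xi_v=x_v-x_{\operatorname{parent}(v)}$. Then $x=\sum_v\xi_v\mathbf 1_{T_v}$, where $T_v$ is the subtree rooted at $v$. The subtrees rooted at depth $l$ are disjoint, and each has at most $n2^{-l}$ vertices. Writing $\xi^{(l)}$ for the part of $\xi$ at depth $l$, we obtain

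$$\|x\|\le\sqrt n\sum_{l\ge0}2^{-l/2}\|\xi^{(l)}\|\le\sqrt{3n}\,\Big(\xi_o^2+\tfrac12\sum_{l\ge1}\|\xi^{(l)}\|^2\Big)^{1/2}=\sqrt{3n}\,\|Ax\|.$$

Thus $\mu\ge1/(3n)$, and $n\le\kappa\le9n$.

Start at $x^0=\mathbf 1$. A step with an edge equation replaces two coordinates by convex combinations of them and preserves their sum. A step with the root equation multiplies $x_o$ by $1-\lambda\in[-1,1]$. The iterates therefore stay in $[-1,1]^n$. Their coordinate sum changes only at root steps, by at most $2$ each time. The final point satisfies $\langle x,\mathbf 1\rangle\ge n-2k$, so $\|x\|\ge(1-2k/n)\|x^0\|$. Since $n\ge\kappa/9$, the result follows. ∎

**Proof. (Theorem 6):** (i) Equation (11) gives $q^{-1/2}<z<1$ and

$$\mu=\tfrac12(p-qz-1/z),$$

from which the expansion of $z$ follows. We may assume that $N\ge2$.

Take a rooted tree of depth $N$ in which the root $o$ has $p$ children and every other vertex of depth less than $N$ has $q$ children. Color the edges so that each vertex other than a leaf meets all $p$ colors. Block $t$ consists of the following homogeneous equations:

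- $\sqrt{(1-z)/2}\,x_o-\sqrt{(1+z)/2}\,x_v=0$, for the edge $ov$ of color $t$;
- $(x_u-x_v)/\sqrt2=0$, for every other edge $uv$ of color $t$;
- $x_v=0$, for every leaf $v$ whose edge does not have color $t$.

Within a block the rows are unit vectors with disjoint supports.

Define a positive vector $f$ by $f_o=pz/\sqrt{1-z^2}$ and by $f_v=(qz)^{1-l}$ at depth $l\ge1$. The ratio $(Hf)_v/f_v$ equals

$$\frac{p(1-z)}2-\frac{1-z^2}{2z},\qquad \frac{1+z}2-\frac{pz}2+\frac q2\Big(1-\frac1{qz}\Big),\qquad \frac{1-qz}2+\frac q2\Big(1-\frac1{qz}\Big)$$

at the root, at depth one, and at the other interior vertices, respectively. Each of these numbers is $\mu$. At a leaf the ratio is $(1-qz)/2+q>\mu$.

The off-diagonal entries of $H$ are nonpositive, so its smallest eigenvalue has a nonnegative eigenvector. Taking the inner product of this eigenvector with the componentwise inequality $Hf\ge\mu f$ gives $H\succeq\mu I$.

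Let $x^0$ be the unit vector at the root, and put $R_t=I-2P_t$. We have

$$I-\lambda P_t=(1-\lambda/2)I+(\lambda/2)R_t,\qquad R_t^2=I.$$

Hence every point of $\mathcal K_N$ is a convex combination of vectors $R_{t_m}\cdots R_{t_1}x^0$ with $m\le N$ and $t_{j+1}\ne t_j$.

We claim that such a vector has root coordinate $z^m$. We also claim that its other nonzero coordinates lie at vertices of depth at most $m$ whose edge to the parent has color $t_m$. Both claims follow by induction on $m$. For $m<N$, a reflection of a different color moves each of those coordinates to a child. It also multiplies the root coordinate by $z$ and places $\sqrt{1-z^2}\,z^m$ at the root's child of the new color, whose coordinate was zero.

Thus every $x\in\mathcal K_N$ has $x_o\ge z^N$. Since $x^*=0$, this proves (i).

(ii) Assume that $\|e^0\|=1$, and put $E_j=\mathbb E\|e^j\|^2$. By (2),

$$E_{j-1}-E_j=\lambda(2-\lambda)\,\mathbb E\|P_{t_j}e^{j-1}\|^2\ge0. \tag{17}$$

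Since $P_u\preceq H$, every real polynomial $f$ satisfies

$$\|f(H)P_u\|^2=\|f(H)P_uf(H)\|\le\max_{0\le h\le p}hf(h)^2.$$

By (14), both $\|b_n(H)P_u\|^2$ and $\|c_n(H)P_u\|^2$ are therefore at most $C/(n+1)$.

Fix $N\ge1$ and consider the martingale $Z_j=\mathbb E[e^N\mid t_1,\dots,t_j]$. Since $e^0$ lies in the range of $H$, Lemma 7 gives

$$\|Z_0\|\le e^{-\gamma\mu N}+CN^{-1/2}.$$

By (15), for $1\le j\le N$,

$$Z_j=a_{N-j}(H)e^{j-1}-c_{N-j}(H)P_{t_j}e^{j-1}.$$

The first term is known at time $j-1$. Hence $\mathbb E\|Z_j-Z_{j-1}\|^2$ is at most the mean square of the second term. Orthogonality of martingale increments, together with (17), yields

$$E_N\le\big(e^{-\gamma\mu N}+CN^{-1/2}\big)^2+C\sum_{j=1}^N\frac{E_{j-1}-E_j}{N-j+1}. \tag{18}$$

Let $N_0=\lceil1/\mu\rceil$ and $J=\lceil\sqrt{N_0}\rceil$, and average (18) over $N_0-J<N\le N_0$. The left-hand side is at least $E_{N_0}$. Since $\sum_j(E_{j-1}-E_j)\le1$, the average of the last term is at most $C(1+\log J)/J$. Therefore

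$$E_{N_0}\le e^{-2\gamma}+\varepsilon(\mu),$$

where $0\le\varepsilon(\mu)\to0$ as $\mu\to0$. This bound is uniform in the system, in $e^0$ and in $t_0$. By the Markov property and the monotonicity of $E_j$,

$$E_N\le\big(e^{-2\gamma}+\varepsilon(\mu)\big)^{\lfloor N/N_0\rfloor}.$$

As $\mu N_0\to1$ and $e^\gamma<e^2<8$, this gives (12).

(iii) Put $W_{N,j}=(I-\lambda P_{t_N})\cdots(I-\lambda P_{t_j})$. For a fixed vector $e$ in the range of $A^T$, the norm $\|W_{N,j}e\|$ is nonincreasing in $N$. It tends to zero in mean square by (ii), applied with a sufficiently small $\mu$, and hence it tends to zero almost surely. So, almost surely and for every $j$, the matrices $W_{N,j}$ converge to the orthogonal projector onto $\ker A$.

The perturbed iterates satisfy

$$x^N-x^*=W_{N,1}e^0+\sum_{j=1}^N\beta_jW_{N,j}v^j.$$

Since $\|W_{N,j}\|\le1$, dominated convergence shows that the right-hand side converges to a vector in $\ker A$. ∎

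## 4. Conclusions

A good choice of relaxation parameters can save a large factor in computing time, as [10] demonstrates. We have shown that it cannot improve the worst-case order $\kappa$ uniformly in the number of blocks, whatever real parameters and whatever order are prescribed. For parameters in $[0,2]$, the acceleration available with two projection blocks is lost with three. The optimal first-order rate is then $2\mu/(p-2)$ per step, and it is approached by a perturbation-resilient method, which can therefore be superiorized.

These are worst-case results, and our examples are not tomographic matrices. The number $p_0$ in Theorem 1 is not explicit. For parameters outside $[0,2]$, we make no claim about a fixed number of blocks as $\kappa\to\infty$, or about rules that adapt to the current iterate.
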